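# Audits Without Distributional or Symmetry Assumptions: Sharp Scaling Laws for Less Discriminatory Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A claimant who challenges an AI model under disparate impact doctrine may have to show that a less discriminatory alternative (LDA) exists, without being able to train one. Cen et al. (2025) proposed doing so with a closed-form upper bound on the Pareto frontier (PF) between cross-entropy loss and demographic parity. Their bound assumes a logistic data generating process, features independent of the protected attribute, and a symmetry of the trained models. It also carries a remainder with no explicit constant.

We remove these assumptions and the remainder. For every distribution and every classifier, a one-parameter output layer brings the classifier within its own excess loss of the exact Bayes frontier. This yields a closed-form bound that is strictly smaller than the earlier expression and is the best possible of its form. We then solve the claimant's extrapolation problem exactly: given a small model and only the loss of a large one, we determine the worst-case position of the large model's frontier. We also show that lowering a small model's frontier by the gain in loss is too optimistic, and we give a finite-sample certificate to use instead.

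## 1 Introduction

Anti-discrimination law can hold a decision maker liable when an equally effective and less discriminatory procedure was available. If the procedure is a large AI model, the claimant rarely has the compute, data, or access needed to build the alternative. Evidence that it *exists* must come from cheaper sources.

Cen et al. [1] recast this task as locating the loss-fairness PF. Their main theorem bounds the PF by a term that depends on model and dataset size, plus a closed-form function of the fairness gap. They use it as a scaling law: fit the curve on small models, then shift it down to the scale of the contested model. They leave open whether the bound can be tightened, extended to other distributions, freed from its symmetry assumption, or given a high-probability form. We answer these four questions.

### 1.1 Contributions

1. **An assumption-free, sharp bound (Theorem 2).** A classifier with excess loss $\mathcal E$, followed by a one-parameter output layer, comes within $\mathcal E$ of the Bayes frontier. We derive the optimal closed form from the same three population constants that appear in [1]. Proposition 3 shows that it strictly improves on their expression.
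2. **The optimal extrapolation (Theorem 4).** We find the smallest upper bound that follows from a small model's outputs and a large model's loss. A two-parameter combination of the two models achieves it.
3. **The effect of scale (Corollary 5).** Where the frontier is not too steep, a sharp fraction between $1/2$ and $1$ of any gain in loss survives the fairness penalty. The full gain does not, so a vertical shift can report an LDA that does not exist.
4. **A finite-sample certificate (Proposition 6).** It needs one small model and no access to the large one.

## 2 Less Discriminatory Alternatives and Upper Bounds on the Frontier

The PF records the lowest loss attainable under each fairness budget. An LDA exists if, at a budget below the contested model's gap, a loss no greater than the contested model's is attainable.

A claimant therefore needs an *upper* bound on the PF. A bound that is too high misses real alternatives, while a curve below the PF supports false claims. We seek the lowest curve that is valid for every population consistent with what the claimant knows.

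## 3 Formal Problem Statement

### 3.1 Setup

Let $(X,A,Y)\sim p$, with arbitrary features $X$ and with $A,Y\in\{0,1\}$. Write $\pi_a=\Pr(A=a)>0$, $\pi_*=\min(\pi_0,\pi_1)$, and $\mu_a=\mathbb E[Y\mid A=a]\in(0,1)$. Label the groups so that $\mu_0\ge\mu_1$. Put
$$\ell(r,h)=-r\log h-(1-r)\log(1-h),\qquad H(r)=\ell(r,r),\qquad \mathrm{KL}(r\|h)=\ell(r,h)-H(r),$$
with $0\log0=0$. The sigmoid is $\sigma$ and its inverse is $\operatorname{logit}$.

A classifier is a measurable function $f(x,a)\in[0,1]$. Its loss, signed gap, and scalarized loss are
$$\mathcal L(f)=\mathbb E\,\ell(Y,f),\qquad d(f)=\mathbb E[f\mid A=0]-\mathbb E[f\mid A=1],\qquad \mathcal L_\lambda(f)=\mathcal L(f)+\lambda d(f).$$
As in [1], the fairness gap is $|d(f)|$. Note that $d(f)=\mathbb E[s_Af]$, where $s_0=1/\pi_0$ and $s_1=-1/\pi_1$.

Let $S$ be a function of $(X,A)$, such as a model's output or representation. Set $\eta_S=\mathbb E[Y\mid S,A]$ and $L_S=\mathbb E H(\eta_S)$. With $h$ ranging over classifiers that depend only on $(S,A)$, define
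$$F_S(\Delta)=\inf\{\mathcal L(h):|d(h)|\le\Delta\},\qquad \Phi_S(\lambda)=\inf_h\mathcal L_\lambda(h).$$
For $S=X$ we write $\eta^*,L^*,F^*,\Phi^*$, and call $F^*$ the *Bayes frontier*.

### 3.2 Our objective: The lowest valid bound

The main theorem of [1] (Theorem 4.3 there) assumes $X\perp A$ and $\eta^*=\sigma(g(X)-\zeta A)$. It also assumes that each Pareto-optimal model in the class $\mathcal F$ results from training on such a distribution for some $\zeta$, with a fixed excess loss $c_1(\mathcal F,D)$ and equal mean error in the two groups. It bounds the PF by $W(\Delta)+\varepsilon$, where $\varepsilon$ is an $\mathcal O(\cdot)$ term in a third central moment. With the constants identified in its proof, and $z=\mu_0-\Delta$,
$$W(\Delta)=c_1+\pi_0\,\mathbb E[H(\eta^*)\mid A=0]+\pi_1\ell(\mu_1,z)+\frac{\pi_1}{2}\left[\frac{(1-\mu_1)z}{1-z}+\frac{\mu_1(1-z)}{z}\right].\tag{1}$$

We want a bound that holds for all $p$, has no remainder, and cannot be lowered. We allow the alternative model an explicit output layer with one or two parameters. Proposition 3(b) shows that some such allowance is necessary, even under the hypotheses of [1].

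## 4 Main Result: Sharp Scaling Law for the Loss-Fairness Pareto Frontier

Proofs are in Appendices B–F.

### 4.1 Intermediate result

A fairness penalty acts on a single prediction as a linear cost. For $t\in\mathbb R$, let
$$\phi_t(r)=\min_{h\in[0,1]}\{\ell(r,h)+th\}.$$
Wei et al. [2] showed that the minimizer is
$$T_t(r)=\frac{1+t-\sqrt{(1+t)^2-4tr}}{2t},\qquad T_0(r)=r.$$
We call $T_t$ the *tilt*. Its range $I_t$ is $[0,1]$ if $|t|\le1$, is $[0,1/t]$ if $t>1$, and is $[1+1/t,1]$ if $t<-1$. Define
$$\kappa(t)=\tfrac12\big(1+\sqrt{1-t^2}\big)\quad\text{for }|t|\le1,\qquad \kappa(t)=0\quad\text{for }|t|>1.$$

**Lemma 1.** *On $(0,1)$, the ratio $\phi_t''/H''$ has supremum $1$ and infimum $\kappa(t)$. On $[0,1]$, the function $\phi_t-H$ is convex, strictly so if $t\ne0$, and $\phi_t-\kappa(t)H$ is concave. Whenever $\mathrm{KL}(r\|q)<\infty$,*
$$\kappa(t)\,\mathrm{KL}(r\|q)\ \le\ \ell(r,T_t(q))+tT_t(q)-\phi_t(r)\ \le\ \mathrm{KL}(r\|q).\tag{2}$$

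**Interpretation.** Suppose a model predicts $q$ when the truth is $r$. After tilting, its regret in the penalized problem is at most its original regret, however large the penalty. This inequality takes the place of the symmetry assumption.

### 4.2 Main result: A closed-form bound for every distribution

Let $b_0=\pi_0\mu_0$ and $b_1=\pi_1(1-\mu_1)$. For $0\le\Delta\le\mu_0-\mu_1$, let $m$ be the point of $[\mu_1+\Delta,\mu_0]$ nearest to $(1+\Delta)b_0/(b_0+b_1)$, and set
$$P(\Delta)=b_0\log\frac{\mu_0}{m}+b_1\log\frac{1-\mu_1}{1+\Delta-m}.\tag{3}$$
This $m$ minimizes the right side of (3) over that interval. For larger $\Delta$, set $P(\Delta)=0$.

**Theorem 2.** *Let $p$ be any distribution and $f$ any classifier of finite loss. Put $\mathcal E=\mathcal L(f)-L^*$ and $f_\lambda(x,a)=T_{\lambda s_a}(f(x,a))$.*

*(a) For every $\Delta\ge0$ there is $\lambda\in[-1,1]$ such that $|d(f_\lambda)|\le\Delta$ and*
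$$\boxed{\ \mathcal L(f_\lambda)\ \le\ F^*(\Delta)+\mathcal E\ \le\ \mathcal L(f)+P(\Delta).\ }\tag{4}$$

*(b) For every $\lambda$,*
$$\kappa(\lambda/\pi_*)\,\mathcal E\ \le\ \mathcal L_\lambda(f_\lambda)-\Phi^*(\lambda)\ \le\ \mathcal E.$$
*Both constants are optimal for each $\lambda$ and $\pi_1$.*

*(c) Always $F^*(\Delta)\ge P(\Delta)$. For fixed $\pi_1$ and $\mu_0>\mu_1$, the supremum of $F^*(\Delta)-L^*$ equals $P(\Delta)$, even when taken only over the distributions allowed in [1].*

**Interpretation.** Take $f$ to be the model trained at a given scale without a fairness constraint, so that $\mathcal E=c_1(\mathcal F,D)$. The first inequality in (4) keeps the additive form of [1], with the exact Bayes frontier as the second summand. Cen et al. anticipated that dropping symmetry might require an extra term. With the tilt available, none is needed.

The second inequality is a closed form in four constants: $\mathcal L(f)$, $\pi_1$, $\mu_0$, and $\mu_1$. By (c), no smaller function of the last three can replace $P$. By (b), if $\mathcal E$ follows a power law in model and dataset size, then for $|\lambda|\le\pi_*$ the scalarized regret of $f_\lambda$ follows the same law within a factor of two.

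**Proposition 3.** *(a) Under the hypotheses of [1], let $f$ be the model trained on $p$. For $0\le\Delta\le\mu_0-\mu_1$,*
$$\mathcal L(f)+P(\Delta)\le W(\Delta)-\big(\tfrac12-\tfrac1e\big)\pi_1(\mu_0-\Delta).$$
*At $\Delta=\mu_0-\mu_1$, the improvement is at least $\pi_1/2$.*

*(b) There are instances meeting those hypotheses, with population-level training and $c_1=0$, along which $W(0)$ stays bounded while the Pareto-optimal member of $\mathcal F$ with gap $0$ has unbounded loss.*

So, with the constants in (1), the remainder $\varepsilon$ has no uniform bound. Adding the tilt to the model class eliminates it.

### 4.3 Optimal extrapolation from a small model

A claimant does not know $F^*$, but knows more than the base rates. Suppose the claimant knows the law of $(S,A,Y)$, where $S$ collects the outputs of any number of small models. Suppose they also know that some large model $f$ has loss at most $L$.

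Let $\Gamma_{t,\theta}$ be the least concave majorant of $\phi_t-\theta H$ on $[0,1]$, and define
$$U(\Delta)=\max_{|\lambda|\le1}\ \min_{0\le\theta\le1}\Big\{\theta L+\mathbb E\,\Gamma_{\lambda s_A,\theta}(\eta_S)-|\lambda|\Delta\Big\}.\tag{5}$$
For $|\lambda|\le1$ and $0<\theta\le1$, define the combined model
$$h_{\lambda,\theta}=\operatorname{clip}_t\,\sigma\big(\theta\operatorname{logit}f-\Gamma'_{t,\theta}(\eta_S)\big),\qquad t=\lambda s_A,\tag{6}$$
where $\operatorname{clip}_t$ is the projection onto $I_t$. Where $\eta_S\in\{0,1\}$, set $h_{\lambda,\theta}=T_t(\eta_S)$ instead.

**Theorem 4.** *Fix $\Delta\ge0$.*

*(a) For every classifier $f$ with $\mathcal L(f)\le L$,*
$$\inf\{\mathcal L(h_{\lambda,\theta}):|d(h_{\lambda,\theta})|\le\Delta\}\le U(\Delta).$$

*(b) If $0\le L\le L_S$, there is a distribution with the same law of $(S,A,Y)$ for which $L^*=L$ and $F^*(\Delta)=U(\Delta)$.*

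**Interpretation.** The large model need not be calibrated or contain the small models' information. Part (b) says that no audit using only this information can certify a value below $U(\Delta)$, whatever alternative models it considers.

**Corollary 5.** *(a) Let $G=L_S-L\ge0$. Then*
$$U(\Delta)\le\min\Big\{L+P(\Delta),\ \max_{|\lambda|\le1}\big[\Phi_S(\lambda)-|\lambda|\Delta-\kappa(\lambda/\pi_*)\,G\big]\Big\}.$$
*For $|\lambda|\le\pi_*$ and $\theta=\kappa(\lambda/\pi_*)$, the model (6) satisfies $\mathcal L_\lambda(h_{\lambda,\theta})\le\Phi_S(\lambda)-\theta G$. No construction guarantees a larger multiple of $G$. Where $0<\eta_S<1$, this model is*
$$\operatorname{logit}h_{\lambda,\theta}=\operatorname{logit}T_{\lambda s_A}(\eta_S)+\theta\,(\operatorname{logit}f-\operatorname{logit}\eta_S).\tag{7}$$

*(b) Suppose a representation $Z$ determines $S$ and $L_Z<L_S$. For every $0\le\Delta<\mu_0-\mu_1$,*
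$$F_Z(\Delta)>F_S(\Delta)-(L_S-L_Z).$$

By (b), the price of parity, $F_S(\Delta)-L_S$, strictly increases as the representation becomes more informative. A shape fitted to a small model's frontier and lowered by the gain in unconstrained loss therefore need not be conservative.

**Key proof intuition.** Among populations with Bayes loss $L$, the worst one spreads $\eta_S$ into finer posteriors so as to maximize $\mathbb E\phi_t$. Pricing the loss constraint at $\theta$ gives the majorant $\Gamma_{t,\theta}$. Each tangent to this majorant gives a bound on the penalized loss of (6) that holds *for each label separately*, so no calibration is needed.

## 5 Applying the Scaling Law to an LDA Claim

In practice the claimant has a sample and an imperfect small model. For $r\in(0,1)$, write
$$\psi_{t,\theta}(r,y)=\Gamma_{t,\theta}(r)+\Gamma'_{t,\theta}(r)(y-r).$$

**Procedure.** Assume the group proportions are known.

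1. Obtain a loss $L$ that is achievable at the defendant's scale, through disclosure or an ordinary loss scaling law [21].
2. Train one small model $r(x,a)$, with no fairness penalty and with outputs in $[\gamma,1-\gamma]$ for some $\gamma>0$.
3. Draw $n_a$ fresh independent samples from each group $a$. Choose an integer $K\ge1$ and a failure probability $\xi\in(0,1)$.
4. With $\lambda\in[-1,1]$ and $\theta\in(0,1]$ ranging over multiples of $1/K$, compute
$$\widehat U(\Delta)=\max_\lambda\min_\theta\Big\{\theta L+\sum_a\frac{\pi_a}{n_a}\sum_{i:A_i=a}\psi_{\lambda s_a,\theta}\big(r(X_i,a),Y_i\big)-|\lambda|\Delta\Big\}+\frac1K+e_n,$$
where
$$e_n=\Big(1+\log\frac1\gamma\Big)\sqrt{\frac12\Big(\frac1{n_0}+\frac1{n_1}\Big)\log\frac{3K^2}{\xi}}.$$
5. Report an LDA if $\widehat U(\Delta)$ is at most the contested loss for some $\Delta$ below the contested gap.

**Proposition 6.** *With probability at least $1-\xi$, the following holds for all $\Delta\ge0$, all $L$, and all $f$ with $\mathcal L(f)\le L$. Some convex combination of two models (6), with $r$ in place of $\eta_S$, has gap at most $\Delta$ and loss at most $\widehat U(\Delta)$.*

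**Note on implementation.** The claimant never evaluates $f$. The certified alternative consists of $f$, the small model, and five scalars. Each $\Gamma_{t,\theta}$ is the upper hull of an explicit function of one variable.

## 6 A Worked Example

Take equal groups, $\mu_0=0.6$, $\mu_1=0.4$, and features that determine the label. This is a limit of the distributions in [1] (Appendix D, Step 4). Let the large model be perfect and let $S$ be constant. Theorem 2 gives
$$F^*(\Delta)=P(\Delta)=0.6\log\frac{1.2}{1+\Delta}\qquad(0\le\Delta\le0.2).$$
The small-model frontier, lowered by the gain in loss, is $\mathrm{KL}(0.6\,\|\,(1+\Delta)/2)$.

| Budget $\Delta$ | 0 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|
| Earlier expression (1) | 0.6687 | 0.5966 | 0.5840 | 0.5865 |
| Our bound (4), exact here | 0.1094 | 0.0522 | 0.0255 | 0 |
| Vertically shifted frontier | 0.0201 | 0.0051 | 0.0013 | 0 |

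Consider a contested model on the Bayes frontier with gap $0.15$. It has no LDA, yet the shifted curve says that its whole gap could be removed at lower loss.

## 7 Background and Related Work

**Less discriminatory alternatives.** The problem and the idea of extrapolating a PF are due to Cen et al. [1]. Other work studies the search for an LDA [6, 7], when that search may stop [8], and tests for an LDA under selective labels [9].

**Fair scores under cross-entropy.** The closest technical work is by Wei et al. [2]. They derive the tilt and the dual description of the optimum when the true score is known. They also bound the dual error and infeasibility of a plug-in method, and show that its loss is asymptotically optimal when the estimated score converges. Theorem 2 holds for an arbitrary score, with sharp constants. Feng et al. [13] treat distributional parity for losses including cross-entropy. Song et al. [14] prove calibration inequalities for surrogate fairness objectives.

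**Fairness frontiers and information.** Frontiers for binary decisions are characterized in [5, 10] and estimated from soft labels in [11]. Finite-sample frontiers are studied in [12]. Zhao and Gordon [4] give lower bounds from base rates, in the spirit of the first claim of Theorem 2(c). Garg et al. [3] show that refining a predictor improves fair selection rules. Corollary 5 quantifies the analogous improvement for cross-entropy. We know of no earlier exact solution of the problem in Section 4.3.

**Techniques.** Comparing a Bayes risk's curvature with that of log loss, and converting such a comparison into a bound for each label, are ideas from the theory of mixability [15, 16]. Optimizing over posteriors with a concave envelope follows Witsenhausen and Wyner [17] and Kamenica and Gentzkow [18]. Formula (7) is a damped form of the logit arithmetic in emulated fine-tuning [19] and proxy-tuning [20].

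## 8 Conclusion, Limitations, and Future Work

We obtained a sharp closed-form bound on the loss-fairness PF for all distributions, and the exact limit of extrapolation from a small model and a loss value. Four limitations remain.

1. The achievable loss $L$ is an input. We do not prove that it follows a power law.
2. Our alternatives use $A$ at prediction time. The formal setting of [1] permits this, but the law may not. An exact group-blind analogue of Theorem 4 is open.
3. We measure parity of mean scores. Label-dependent criteria such as equalized odds need a different curvature calculation.
4. Optimality is in the worst case, and the extremal distribution in Theorem 4(b) may depend on $\Delta$. We have not evaluated the bounds on real data.

## Appendix A: Beyond Two Groups and Two Labels

The constants in (2) do not deteriorate with the number of labels. For $r$ in the open probability simplex and a cost vector $t$, let
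$$\phi_t(r)=\min_h\Big\{-\sum_yr_y\log h_y+\langle t,h\rangle\Big\},$$
with $h$ ranging over the simplex. Let $H$ be Shannon entropy and $\tau=\max_yt_y-\min_yt_y$.

**Proposition A.1.** *On the open simplex, $\phi_t-H$ is convex and $\phi_t-\kappa(\tau)H$ is concave.*

*Proof.* The minimizer is $h_y=r_y/w_y$, where $w_y=c+t_y>0$ and $c$ is determined by $\sum h_y=1$. Thus $\phi_t-H=\sum r_y\log w_y+1-c$. Put $Q=\sum r_y/w_y^2$.

Along a direction $v\neq0$ with $\sum v_y=0$, we have $c'=Q^{-1}\sum v_y/w_y$ and $(\phi_t-H)'=\sum v_y\log w_y$. Since $\sum r_y(1/w_y-1)^2=Q-1$, Cauchy–Schwarz gives
$$0\le(\phi_t-H)''=\frac{\big(\sum v_y(1/w_y-1)\big)^2}{Q}\le\frac{Q-1}{Q}\sum\frac{v_y^2}{r_y}=-\frac{Q-1}{Q}H''.$$
Hence $1/Q\le\phi_t''/H''\le1$, which suffices if $\tau>1$.

For $\tau\le1$, let $u=\min_y w_y$. Bound $1/w$ by its chord on $[u,u+\tau]$ and use $\sum h_yw_y=1$. With $z=2u+\tau-1$, this gives $Q=\sum h_y/w_y\le z/(u(u+\tau))$. So $z>0$ and
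$$1/Q\ge\tfrac12+\tfrac14\big(z+(1-\tau^2)/z\big)\ge\kappa(\tau).\qquad\square$$

The tangent argument of Appendix C now gives (2). For strictly positive predictions and posteriors, the inequalities of Theorem 2(b) therefore extend to every bounded penalty $\mathbb E\langle t(X,A),f(X,A)\rangle$, with lower constant $\kappa(\sup\tau)$. This covers many groups, and the four-fifths rule applied to mean scores.

## Appendix B: Helpful Lemmas

Lemma B.1 records properties of the tilt from [2]. Lemma 1 is proved from it alone and is used in Lemma B.3.

**Lemma B.1.** *The map $\rho_t(h)=h+th(1-h)$ is an increasing bijection from $I_t$ onto $[0,1]$. Its inverse is $T_t$, which is jointly continuous and attains the minimum defining $\phi_t$. The function $\phi_t$ is concave and continuous on $[0,1]$, and $1$-Lipschitz in $t$. On $(0,1)$ it is smooth, with $\phi_t'=-\operatorname{logit}T_t$.*

*Proof.* The derivative $\rho_t'(h)=1+t(1-2h)$ is positive inside $I_t$, and $\rho_t$ sends the endpoints to $0$ and $1$. Solving the quadratic gives $T_t$, which is continuous also at $t=0$.

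The convex function $h\mapsto\ell(r,h)+th$ has derivative $(\rho_t(h)-r)/(h(1-h))$. If $T_t(r)\in(0,1)$, it is a stationary point. Otherwise either $r=0$ and $t\ge-1$, where the derivative is positive, or $r=1$ and $t\le1$, where it is negative. In all cases $T_t(r)$ is the minimizer.

As a finite-valued infimum of affine functions of $r$, indexed by $h\in(0,1)$, the function $\phi_t$ is concave and upper semicontinuous, hence continuous on $[0,1]$. The Lipschitz bound follows from $0\le h\le1$. The derivative formula follows from stationarity. $\square$

**Lemma B.2 (meeting the budget).** *Let $\mathcal M\subset[-1,1]\times\mathbb R$ be compact, and suppose its section at each $\lambda\in[-1,1]$ is a nonempty interval. For $(\lambda,\theta)\in\mathcal M$, let $h_{\lambda,\theta}$ be classifiers that are pointwise continuous in $(\lambda,\theta)$ and satisfy*
$$h_{\lambda,\theta}(x,a)\in I_{\lambda s_a},\qquad\mathcal L_\lambda(h_{\lambda,\theta})\le V+|\lambda|\Delta.$$
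*Then one of them has gap at most $\Delta$ and loss at most $V$.*

*Proof.* Take a point of $\mathcal M$ with $\lambda=0$. If $|d|\le\Delta$ there, we are done. Suppose $d>\Delta$.

The set $\mathcal M_+=\mathcal M\cap\{\lambda\ge0\}$ is connected. Indeed, a partition into two nonempty closed sets would keep each section whole. It would therefore project to a partition of $[0,1]$ into two nonempty compact sets.

At $\lambda=1$, the range condition gives $h(x,0)\le\pi_0\le h(x',1)$ for all $x,x'$, so $d\le0$. By bounded convergence, $d$ is continuous on $\mathcal M_+$. Hence $d=\Delta$ at some point, and there $\mathcal L=\mathcal L_\lambda-\lambda\Delta\le V$. The case $d<-\Delta$ is symmetric, using $\lambda\le0$. $\square$

Pointwise minimization gives $\Phi_S(\lambda)=\mathbb E\phi_{\lambda s_A}(\eta_S)$, attained by $T_{\lambda s_A}(\eta_S)$. Every $h$ with gap at most $\Delta$ has $\mathcal L(h)\ge\mathcal L_\lambda(h)-|\lambda|\Delta$. Together with Lemma B.2 on $[-1,1]\times\{0\}$, this shows that $F_S(\Delta)$ is attained and
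$$F_S(\Delta)=\max_{|\lambda|\le1}\{\Phi_S(\lambda)-|\lambda|\Delta\}.\tag{8}$$

**Lemma B.3 (the majorant).** *The value $\Gamma_{t,\theta}(r)$ is $1$-Lipschitz in $t$, and convex and $(\log2)$-Lipschitz in $\theta\in[0,1]$. For $r\in(0,1)$, the derivative $\Gamma'_{t,\theta}(r)$ exists and is continuous in $(t,\theta)$, and*
$$\phi_t(y)\le\psi_{t,\theta}(r,y)\le\phi_t(y)+\ell(y,r)\qquad(y=0,1).\tag{9}$$

*Proof.* Taking least concave majorants does not increase uniform distances, which gives the Lipschitz bounds. A convex combination of majorants majorizes the corresponding combination of functions, which gives convexity in $\theta$.

Call $r$ a *contact point* if $\Gamma_{t,\theta}(r)=\phi_t(r)-\theta H(r)$. As for any continuous function on $[0,1]$, the contact set is closed and contains $0$ and $1$, and the majorant is affine on each complementary interval. At an interior contact point, every supporting line touches the smooth function $\phi_t-\theta H$ from above, so it is the tangent. Thus $\Gamma_{t,\theta}$ is differentiable on $(0,1)$. Its derivative lies between its right and left difference quotients. These are continuous in $(t,\theta)$ and converge to the derivative, which proves continuity.

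Let $\psi$ be the tangent to $\Gamma_{t,\theta}$ at $r$. The lower bound in (9) is $\psi(y)\ge\Gamma_{t,\theta}(y)$. For the upper bound at $y=1$, let $r_+$ be the first contact point at or above $r$. Then $\psi$ touches $\phi_t-\theta H$ at $r_+$. If $r_+=1$, then $\psi(1)=\phi_t(1)$. Otherwise $\psi$ is the tangent at $r_+$ to $(\phi_t-H)+(1-\theta)H$. The first summand is convex, so
$$\psi(1)\le\phi_t(1)+(1-\theta)\ell(1,r_+)\le\phi_t(1)+\ell(1,r).$$
The case $y=0$ is symmetric. $\square$

**Lemma B.4 (a bound for each label).** *Let $\theta>0$, and let $\psi$ be an affine function with slope $\psi'$ such that $\psi\ge\phi_t-\theta H$ on $[0,1]$. For $q\in[0,1]$, put $h=\operatorname{clip}_t\sigma(\theta\operatorname{logit}q-\psi')$. Then*
$$\ell(y,h)+th\le\theta\,\ell(y,q)+\psi(y)\qquad(y=0,1).$$

*Proof.* By continuity in the extended reals, we may assume $q\in(0,1)$. Let $\tilde h$ be the value before clipping, and put
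$$D(r)=\ell(r,h)+th-\theta\ell(r,q)-\psi(r).$$
This function is affine with slope $\operatorname{logit}\tilde h-\operatorname{logit}h$. At $r_0=\rho_t(h)$ we have $h=T_t(r_0)$ and $\ell(r_0,q)\ge H(r_0)$. Therefore
$$D(r_0)\le\phi_t(r_0)-\theta H(r_0)-\psi(r_0)\le0.$$
If $\tilde h=h$, then $D$ is constant. If $\tilde h>h$, then $h$ is the top of $I_t$, so $r_0=1$ and $D$ is increasing. If $\tilde h<h$, then $r_0=0$ and $D$ is decreasing. In every case $D\le0$ on $[0,1]$. $\square$

## Appendix C: Proof of Lemma 1

The case $t=0$ is immediate, so let $t\ne0$.

**Step 1: The curvature ratio.** Fix $r\in(0,1)$. Put $h=T_t(r)$ and $w=1+t(1-2h)>0$. By Lemma B.1, $\phi_t''(r)=-1/(wh(1-h))$. Also $H''(r)=-1/(r(1-r))$, and
$$r(1-r)=h(1-h)\big(1+t(1-h)\big)(1-th)=h(1-h)\big(w-t^2h(1-h)\big).$$
Since $4t^2h(1-h)=t^2-(w-1)^2$, we obtain
$$\frac{\phi_t''(r)}{H''(r)}=1-\frac{t^2h(1-h)}{w}=\frac12+\frac14\Big(w+\frac{1-t^2}{w}\Big).$$

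**Step 2: Its range.** As $r$ varies, $w$ fills the open interval between $\big|1-|t|\big|$ and $1+|t|$. The ratio is below $1$ and tends to $1$ at the upper end. For $|t|\le1$, its infimum is $\kappa(t)$, approached at $w=\sqrt{1-t^2}$. For $|t|>1$, it is increasing in $w$ and tends to $0$ at the lower end. Since $H''<0$, the convexity and concavity claims follow.

**Step 3: Tangents.** For $q\in(0,1)$, the tangents at $q$ to $\phi_t$ and $H$ are $r\mapsto\ell(r,T_t(q))+tT_t(q)$ and $r\mapsto\ell(r,q)$. The function $\phi_t-H$ lies above its tangent, and $\phi_t-\kappa(t)H$ lies below its tangent. These are the two inequalities in (2). If $q\in\{0,1\}$, finite divergence forces $r=q$, and all terms vanish. $\square$

## Appendix D: Proof of Theorem 2

**Step 1: Regret.** We have $\mathcal E=\mathbb E\,\mathrm{KL}(\eta^*\|f)$ and $\kappa(\lambda s_a)\ge\kappa(\lambda/\pi_*)$. Integrating (2) with $r=\eta^*$, $q=f$, and $t=\lambda s_A$ proves the inequalities in (b). By (8), for $|\lambda|\le1$,
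$$\mathcal L_\lambda(f_\lambda)\le F^*(\Delta)+\mathcal E+|\lambda|\Delta.$$
Lemma B.2 gives the first inequality in (4).

**Step 2: The closed form.** For $\Delta\le\mu_0-\mu_1$, define a $[0,1]$-valued random variable by
$$u=\frac{m}{\mu_0}Y\quad\text{if }A=0,\qquad u=1-\frac{1+\Delta-m}{1-\mu_1}(1-Y)\quad\text{if }A=1.$$
Its group means are $m$ and $m-\Delta$. For larger $\Delta$, take $u=Y$. In both cases $\mathbb E\ell(Y,u)=P(\Delta)$ and $|\mathbb E s_Au|\le\Delta$. Jensen's inequality for the convex function $\phi_t-H$, with $H(Y)=0$, gives
$$\Phi^*(\lambda)-L^*\le\mathbb E\phi_{\lambda s_A}(Y)\le\mathbb E[\ell(Y,u)+\lambda s_Au]\le P(\Delta)+|\lambda|\Delta.\tag{10}$$
By (8), $F^*(\Delta)\le L^*+P(\Delta)$. This completes (a).

**Step 3: The lower bound.** We may assume $\Delta\le\mu_0-\mu_1$. Let $h$ have group means $m_0,m_1$ with $m_0-m_1\le\Delta$. Then
$$\mathbb E[h\mid A=0,Y=1]\le\frac{m_0}{\mu_0},\qquad\mathbb E[1-h\mid A=1,Y=0]\le\frac{1+\Delta-m_0}{1-\mu_1}.$$
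Keep only the loss on these two events and apply Jensen's inequality. With $\log^+=\max(\log,0)$,
$$\mathcal L(h)\ge b_0\log^+\frac{\mu_0}{m_0}+b_1\log^+\frac{1-\mu_1}{1+\Delta-m_0}.$$
The right side decreases for $m_0\le\mu_1+\Delta$ and increases for $m_0\ge\mu_0$. Between these points its minimum is $P(\Delta)$. Hence $F^*\ge P$.

**Step 4: Sharpness of $P$.** Take $X\perp A$, $g(X)\in\{-M,M,3M\}$, and $\zeta=2M$. The three probabilities must sum to one and produce the base rates $\mu_0,\mu_1$. As $M\to\infty$, the matrix of this linear system tends to the invertible matrix with rows $(1,1,1)$, $(0,1,1)$, $(0,0,1)$. The solution tends to $(1-\mu_0,\mu_0-\mu_1,\mu_1)$, so it is positive for large $M$. Along these distributions $L^*\to0$. Steps 2 and 3 give $F^*(\Delta)-L^*\to P(\Delta)$, proving (c).

**Step 5: Sharpness in (b).** Choose a group $a$ with $\pi_a=\pi_*$, and put $t=\lambda s_a$. Let $\eta^*=r\pm\epsilon$ with equal probability in this group, and let $\eta^*$ be constant in the other. Take $S$ constant and $f=\eta_S$. As $\epsilon\to0$,
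$$\frac{\mathcal L_\lambda(f_\lambda)-\Phi^*(\lambda)}{\mathcal E}=\frac{\Phi_S(\lambda)-\Phi^*(\lambda)}{L_S-L^*}=\frac{2\phi_t(r)-\phi_t(r+\epsilon)-\phi_t(r-\epsilon)}{2H(r)-H(r+\epsilon)-H(r-\epsilon)}\longrightarrow\frac{\phi_t''(r)}{H''(r)}.\tag{11}$$
By Lemma 1, this limit can be made arbitrarily close to either constant. $\square$

## Appendix E: Proof of Theorem 4

Write $J(\lambda,\theta)=\theta L+\mathbb E\Gamma_{\lambda s_A,\theta}(\eta_S)$. By Lemma B.3, $J$ is continuous, and it is convex and $(L+\log2)$-Lipschitz in $\theta$.

**Step 1: The scalarized bound.** Where $0<\eta_S<1$, apply Lemma B.4 with $t=\lambda s_A$, $q=f$, and $\psi$ the tangent to $\Gamma_{t,\theta}$ at $\eta_S$. By (9), $\psi(Y)$ is bounded below. Its conditional mean given $(S,A)$ is $\Gamma_{t,\theta}(\eta_S)$. Where $\eta_S\in\{0,1\}$, we have $Y=\eta_S$, and the penalized loss equals $\phi_t(\eta_S)=\Gamma_{t,\theta}(\eta_S)$. Therefore
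$$\mathcal L_\lambda(h_{\lambda,\theta})\le J(\lambda,\theta).\tag{12}$$

**Step 2: Meeting the budget.** Fix $\epsilon\in(0,1)$ and let $V=U(\Delta)+(L+\log2)\epsilon$. The set
$$\mathcal M=\{(\lambda,\theta)\in[-1,1]\times[\epsilon,1]:J(\lambda,\theta)\le V+|\lambda|\Delta\}$$
is compact. Its sections are intervals by convexity, and they are nonempty by (5) and the Lipschitz bound. By Lemma B.3, the models (6) are pointwise continuous on it. Lemma B.2 gives one with gap at most $\Delta$ and loss at most $V$. Letting $\epsilon\to0$ proves (a).

**Step 3: Possible refinements.** For (b), fix a maximizer $\lambda$ in (5). Consider all laws of $(\eta,A,R)$ on $[0,1]\times\{0,1\}\times[0,1]$ such that $(\eta,A)$ has the law of $(\eta_S,A)$ and $\mathbb E[R\mid\eta,A]=\eta$. The last condition says that $\mathbb E[(R-\eta)\chi(\eta,A)]=0$ for all continuous $\chi$. So these laws form a convex, weakly compact set, and
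$$\mathcal K=\big\{\big(\mathbb EH(R),\ \mathbb E\phi_{\lambda s_A}(R)\big)\big\}\subset\mathbb R^2$$
is convex and compact.

For each $\theta\in[0,1]$,
$$\max_{(u,v)\in\mathcal K}(v-\theta u)=\mathbb E\Gamma_{\lambda s_A,\theta}(\eta_S).$$
Jensen's inequality gives "$\le$". For equality, split $\eta$ between the nearest contact points at or below it and at or above it, preserving its mean. These points are monotone in $\eta$, hence measurable. The minimax theorem for biaffine functions on compact convex sets now gives
$$\min_\theta J(\lambda,\theta)=\max_{(u,v)\in\mathcal K}\{v-(u-L)^+\}.\tag{13}$$

**Step 4: Matching the loss.** We claim that some maximizer in (13) has $u=L$. Start with any maximizer $(u,v)$.

If $u<L$, mix it with the point given by $R=\eta$. That point has first coordinate $L_S\ge L$. By concavity of $\phi_t$, its second coordinate is at least $v$. So a suitable mixture is a maximizer with first coordinate $L$.

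If $u>L$, let $(0,v_1)$ be the point given by $R\sim\mathrm{Ber}(\eta)$. Convexity of $\phi_t-H$ gives $v_1\ge v-u$. The mixture with weight $L/u$ on $(u,v)$ has first coordinate $L$ and second coordinate at least $v-(u-L)$. This proves the claim.

**Step 5: The extremal distribution.** Draw $(S,A)$ as under $p$. Draw $R$ given $(\eta_S,A)$ from the law found in Step 4. Set $X=(S,R)$ and draw $Y\sim\mathrm{Ber}(R)$. The law of $(S,A,Y)$ is unchanged, $\eta^*=R$, and $L^*=L$. By (8) and (13),
$$F^*(\Delta)\ge\mathbb E\phi_{\lambda s_A}(R)-|\lambda|\Delta=U(\Delta).$$
Part (a), with $f=R$, gives the reverse inequality. $\square$

## Appendix F: Remaining Proofs

### F.1 Proof of Proposition 3

(a) Let $z=\mu_0-\Delta\ge\mu_1$. By concavity of $H$,
$$\mathcal L(f)=c_1+L^*\le c_1+\pi_0\mathbb E[H(\eta^*)\mid A=0]+\pi_1H(\mu_1).$$
Replacing $m$ by $\mu_0$ in (3) gives $P(\Delta)\le\pi_1(1-\mu_1)\log\frac{1-\mu_1}{1-z}$. Using $\log x\le x/e$,
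$$H(\mu_1)+(1-\mu_1)\log\frac{1-\mu_1}{1-z}=\ell(\mu_1,z)+\mu_1\log\frac z{\mu_1}\le\ell(\mu_1,z)+\frac ze.$$
The bracket in (1) is at least $z$, because $1-\mu_1\ge1-z$. This proves the inequality. At $z=\mu_1$, the term $\mu_1\log(z/\mu_1)$ vanishes and the bracket equals $1$, giving the improvement $\pi_1/2$.

(b) Let $\pi_1=1/2$ and $X\perp A$. Let $g(X)$ be uniform on $\{-M,M,3M,5M\}$, and let the true parameter be $\zeta=4M$. Take $\mathcal F=\{\sigma(g-\zeta'a):\zeta'\ge0\}$. Every member is the Bayes classifier of its own training distribution, so the symmetry assumption holds with $c_1=0$.

As $M\to\infty$, we have $(\mu_0,\mu_1)\to(3/4,1/4)$, so $W(0)$ is bounded. The only member with gap zero is $\sigma(g)$, which is therefore Pareto-optimal in $\mathcal F$. The event $\{A=1,\ g=3M,\ Y=0\}$ has probability at least $1/16$, and the loss on it exceeds $3M$. Hence $\mathcal L(\sigma(g))\ge3M/16$. $\square$

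### F.2 Proof of Corollary 5

(a) For $\theta=1$, the function $\phi_t-H$ is convex, so its majorant is its chord. Hence $J(\lambda,1)=L+\mathbb E\phi_{\lambda s_A}(Y)$, and (10) gives $U\le L+P$.

For $\theta=\kappa(\lambda/\pi_*)$, the function $\phi_{\lambda s_a}-\theta H$ is concave for both groups, so it equals its majorant. Hence $J(\lambda,\theta)=\Phi_S(\lambda)-\theta G$. This gives the second bound on $U$ and, by (12), the bound on $\mathcal L_\lambda$.

Substituting $\Gamma'_{t,\theta}=-\operatorname{logit}T_t+\theta\operatorname{logit}$ into (6) gives (7). There is no clipping because $|t|\le1$. Finally, (11) with $L=L^*$ rules out any larger multiple of $G$.

(b) Let $\lambda$ attain (8) for $S$. If $\lambda=0$, then a function of $(S,A)$ with gap at most $\Delta$ attains loss $L_S$. It must equal $\eta_S$, whose gap is $\mu_0-\mu_1>\Delta$. So $\lambda\ne0$.

We have $\mathbb E[\eta_Z\mid S,A]=\eta_S$, and $\eta_Z\ne\eta_S$ with positive probability. Strict convexity in Lemma 1 gives $\Phi_Z(\lambda)-L_Z>\Phi_S(\lambda)-L_S$. Subtract $|\lambda|\Delta$ and apply (8). $\square$

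### F.3 Proof of Proposition 6

For $y\in\{0,1\}$, we have $\min(0,t)\le\phi_t(y)\le\max(0,t)$. By (9), the variable $\pi_a\psi_{\lambda s_a,\theta}(r,Y)$ lies in an interval of length at most $1+\log(1/\gamma)$.

There are at most $3K^2$ grid pairs. By Hoeffding's inequality and a union bound, with probability at least $1-\xi$, every $\mathbb E\psi_{\lambda s_A,\theta}(r,Y)$ exceeds its empirical version by at most $e_n$. This event does not involve $f$, $L$, or $\Delta$.

On this event, put $V=\widehat U(\Delta)-1/K$. For each grid value $\lambda$, let $h^\lambda$ be the model with the empirically minimizing $\theta$. Lemma B.4 gives
$$\mathcal L_\lambda(h^\lambda)\le V+|\lambda|\Delta.$$
If $|d(h^0)|\le\Delta$, use $h^0$.

Suppose $d(h^0)>\Delta$. As in Lemma B.2, $d(h^1)\le0$. So there are consecutive grid values $0\le\lambda<\lambda'$ whose signed gaps satisfy $d>\Delta\ge d'$. Choose $\omega\in[0,1]$ with $\omega d+(1-\omega)d'=\Delta$. By convexity of the loss,
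$$\mathcal L\big(\omega h^\lambda+(1-\omega)h^{\lambda'}\big)\le V+\omega\lambda(\Delta-d)+(1-\omega)\lambda'(\Delta-d')=V+\frac{\omega(d-\Delta)}{K}\le\widehat U(\Delta).$$
The case $d(h^0)<-\Delta$ is symmetric. $\square$
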